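# Three Regimes for the Hessian Rank of Polynomial Teacher-Student Networks, and the Waring Rank of Two Forms

Claude

*Autonomous unpublished manuscript*

## Abstract

Couto, Mourão, Figueiredo and Ribeiro use the Hessian rank at the optimum as the effective number of parameters of a bias-free, scalar-output, two-layer network. For polynomial activations of degree $n\ge3$ they give only an upper bound. We sharpen it and prove a matching lower bound. With $d\ge6$ inputs, $m$ hidden neurons and any such activation that is not a monomial, almost every teacher has rank $\min\{m(d+1),\,md+L,\,T+L\}$. Here $T$ counts the monomials of degree $n$ in $d$ variables, and $L$ counts those of the other degrees present in the activation. The formula also holds for $3\le d\le5$ when $n\ge23$, and it has counterexamples for each $2\le d\le5$. For activations with two monomials, we find all exceptions for every $d\ge2$. This determines the simultaneous Waring rank of two general complex forms of different degrees. For error function networks with $d\ge6$ and almost every teacher, we deduce the order of every Hessian eigenvalue as the gain tends to zero.

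## 1 Introduction

Close to a teacher network, the loss of a student is curved in some parameter directions and flat in others. Couto et al. (2025) proposed the number of curved directions, the Hessian rank $N_{\rm eff}$, as an effective number of parameters. They computed it for the activations $x$ and $x+\epsilon x^2$. For a polynomial of degree $n$ without constant term, they showed that $N_{\rm eff}\le\binom{d+n}{n}-1$. For the error function, they observed full rank together with many very small eigenvalues.

We keep their setting and ask two questions:

- How far can the upper bound be improved, for a given activation and a given width?
- What do the ranks of polynomial networks say about the small eigenvalues of the error function network?

The first answer is not simply the smaller of the number of weights and the number of polynomial coefficients. When both layers are trained, there can be a long intermediate range of widths in which each new neuron adds exactly one flat direction. We prove that, for non-monomial activations of degree at least three with at least six inputs, this is the only obstruction.

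**Related work.** Singh et al. (2021) studied the Hessian rank of deep linear networks. For monomial activations, the rank is given by the theorem of Alexander and Hirschowitz (1995), as used by Kileel et al. (2019). After homogenization, that theorem also covers activations containing all the degrees $2,\dots,n$. Shahverdi et al. (2025) proved that generic activations of sufficiently large degree, relative to the architecture, give full rank. General criteria for toric or invariant varieties (Laface et al., 2022; Blomenhofer and Casarotti, 2023) leave a range of widths undecided.

The case of two monomials is equivalent to the classical problem of writing two forms as combinations of powers of the same linear forms. Forms of equal degree were treated by Ballico et al. (2012), and binary forms by Catalano-Johnson (1996). Angelini et al. (2018) computed several cases of unequal degrees, including the defect of a quadric and a quartic in four variables. Beorchia and Galuppi (2021) record the rank problem for unequal degrees as unsolved. For ternary pairs, they note the obstruction coming from the larger degree, and they use a degeneration that distributes the points between the two degrees.

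Our proof starts with a degeneration of that kind. The new part treats a neuron whose conditions must be split between degrees. It uses Rado's theorem and the differential Horace method of Alexander and Hirschowitz, as presented by Brambilla and Ottaviani (2008). The passage from ranks to eigenvalue orders follows the flat-limit principle for kernel matrices (Barthelmé and Usevich, 2021).

**Paper structure.** Section 2 turns the Hessian rank into an interpolation problem. Sections 3, 4 and 5 treat polynomial, two-monomial and error function networks, and Section 6 concludes. The lower bounds are proved in Appendices A–C.

### 1.1 Teacher-Student Setup

Teacher and student both have the form
$$f_\theta(\mathbf x)=\sum_{i=1}^m b_i\,g(w_i\cdot\mathbf x),\qquad \mathbf x\sim\mathcal N(0,I_d).$$
The loss is $\frac12\mathbb E(f_\theta-f_{\theta^\star})^2$. Its Hessian is taken at $\theta=\theta^\star$ with respect to all $m(d+1)$ weights. "Almost every teacher" refers to Lebesgue measure, so our statements hold almost surely for Gaussian teachers.

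**Notation.** Our $d$ and $m$ are the $N_i$ and $N_h$ of Couto et al. For a polynomial $g$, let $S$ be the set of degrees with non-zero coefficient. Its largest element is $n$ and its second largest is $a$.

Let $P_k$ be the space of complex forms of degree $k$ in $d$ variables, and put
$$D_k=\dim P_k=\binom{d+k-1}{k},\qquad P_S=\bigoplus_{k\in S}P_k,\qquad T=D_n,\qquad L=\sum_{k\in S,\ k<n}D_k .$$
For a space $W$ of polynomials, $W(Y+2Z)$ is the subspace that vanishes on $Y$ and is *double* on $Z$, meaning that value and gradient vanish there. Finally, $\kappa(W,m)=\min_{|Z|=m}\dim W(2Z)$ and $c_+=\max(c,0)$.

## 2 Hessian and Interpolation Equations

At the optimum, the Hessian is the Gram matrix of the functions $g(w_i\cdot\mathbf x)$ and $b_ix_jg'(w_i\cdot\mathbf x)$, which lie in $P_S$. To a linear functional $\varphi$ on $P_S$, associate the polynomial $F(w)=\varphi(g(w\cdot\mathbf x))$. By the multinomial theorem, this is an isomorphism $P_S^*\to P_S$.

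If all $b_i\neq0$, then $\varphi$ annihilates the functions above exactly when $F$ is double at every $w_i$. A non-zero minor vanishes only on a null set of real weights. Hence, for almost every teacher,
$$N_{\rm eff}=T+L-\kappa(P_S,m).$$

The homogeneous case is the following theorem, which we call AH.

**Theorem (Alexander and Hirschowitz, 1995).** *For $k\ge3$ we have $\kappa(P_k,m)=(D_k-dm)_+$, except that $\kappa(P_k,m)=1$ for*
$$(d,k,m)=(3,4,5),\ (4,4,9),\ (5,4,14),\ (5,3,7).$$

For quadrics, $\kappa(P_2,m)=\binom{d-m+1}{2}$ when $m\le d$. We call $(d,k)$ *ordinary* if $k\ge3$ and it occurs in none of the four exceptions.

## 3 Polynomial Networks

### 3.1 Number of Effective Parameters

**Theorem 1.** *Let $g$ be a polynomial of degree $n\ge3$ with at least two monomials. Suppose that $d\ge6$, or that $3\le d\le5$ and $n\ge23$. Then, for every $m$ and almost every teacher,*
$$N_{\rm eff}=\min\{\,m(d+1),\ md+L,\ T+L\,\}.\tag{1}$$

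The upper bound holds for every $d$. The first and last terms count weights and coefficients. For the middle term, Euler's identity shows that a double point imposes at most $d$ conditions on $P_n$, and the other degrees contribute at most $L$. The lower bound follows quickly from AH when $T\ge dL$ (Lemma 1). The difficult case is $T<dL$, and the full proof is in Appendix B.

Under the hypotheses of the theorem, we obtain the following.

- The Hessian is invertible exactly when $m\le\min\{L,(T+L)/(d+1)\}$.
- The rank is below both the number of weights and the number of coefficients exactly when $L<m<T/d$.
- The rank first reaches $T+L$ at the width
$$m^\ast=\max\left\{\left\lceil \frac Td\right\rceil,\left\lceil\frac{T+L}{d+1}\right\rceil\right\}.\tag{2}$$

For example, take $g(x)=x+x^3$ and $d=30$. The rank is $31m$ up to $m=30$, then $30m+30$ up to $m=165$, and then $4990$. The earlier bound is $5455$.

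The choice $S=\{k,\dots,n\}$ gives a geometric statement. For $d\ge6$ and $n\ge3$, one point of any multiplicity $k<n$ together with any number of general double points imposes the expected number of conditions on hypersurfaces of degree $n$ in $\mathbb P^d$.

### 3.2 Counterexamples with Few Inputs

The threshold $d\ge6$ is optimal. Let $d\in\{3,4,5\}$, $g(x)=x^2+x^4$ and $m=D_2-1$. There are quadratic forms $Q\ne0$ and $R$ with $Q(w_i)=0$ and $R(w_i)=1$ for all $i$. Both $Q^2$ and $Q(R-1)$ are double at every $w_i$. The rank is therefore at most $19$, $43$ and $83$ respectively, whereas (1) gives $20$, $45$ and $84$.

For $d=2$ there are counterexamples of arbitrarily large degree. Take $g(x)=1+x^k+x^{2k}$ and $m=k+1$, so that (1) gives $T+L$. Some $R\in P_k$ equals $1$ at all the $w_i$, and then $(R-1)^2$ is double at all of them.

## 4 Networks with Two Monomials

For two monomials we can remove the restriction on the input dimension. The proof is completed in Appendix C.

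**Theorem 2.** *Let $S=\{a,n\}$ with $0\le a<n$ and $n\ge3$, and let $d\ge2$. Formula (1) holds for almost every teacher, with exactly these exceptions:*

| Case | $N_{\rm eff}$ |
|---|---|
| $a\le1$ and $(d,n,m)$ is one of the four AH exceptions | $T+L-1$ |
| $(a,n)=(2,3)$ and $(d,m)=(4,6)$ | $T+L-1$ |
| $(a,n)=(2,4)$ and $(d,m)=(3,5),(4,9),(5,14)$ | $T+L-2$ |

The *simultaneous Waring rank* of $(F_a,F_n)\in P_a\oplus P_n$ is the least $m$ such that $F_a=\sum_{i\le m}\alpha_i\ell_i^a$ and $F_n=\sum_{i\le m}\beta_i\ell_i^n$ with common linear forms $\ell_i$.

**Corollary 3.** *Let $d\ge2$, $1\le a<n$ and $n\ge3$. Two general complex forms of degrees $a$ and $n$ in $d$ variables have simultaneous Waring rank*
$$\max\left\{\left\lceil \frac{D_n}d\right\rceil,\left\lceil\frac{D_a+D_n}{d+1}\right\rceil\right\},$$
*except that the rank is larger by one for*
$$(d,a,n)=(3,1,4),\ (4,1,4),\ (5,1,4),\ (5,1,3),\ (4,2,3),\ (4,2,4).$$

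*Proof.* The pairs $(\alpha\ell^a,\beta\ell^n)$ with $\alpha\beta\neq0$ are the complex neurons with activation $x^a+x^n$. So a general pair has rank at most $m$ exactly when the parametrization by $m$ neurons has generic Jacobian rank $T+L$. By Theorem 2, this first happens at the width (2), unless that width is exceptional. It is exceptional in the six cases listed. ∎

For the remaining degrees $(a,n)=(1,2)$, the rank is $d$, by diagonalizing the quadric.

## 5 Error Function Network

Let $g_\sigma(x)=\operatorname{erf}(\sigma x/\sqrt2)$, with gain $\sigma>0$. Put $r_{-1}=0$ and $r_1=d$. For odd $k\ge3$, let $r_k$ be the value of (1) for $S=\{1,3,\dots,k\}$.

**Corollary 4.** *Fix $d\ge6$ and $m\ge1$. For almost every teacher, the Hessian eigenvalues $\lambda_1\ge\dots\ge\lambda_{m(d+1)}$ satisfy*
$$\lambda_j=\Theta(\sigma^{2k})\quad\text{as }\sigma\to0,\qquad\text{for } r_{k-2}<j\le r_k .$$
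*The constants may depend on the teacher.*

*Proof.* The Hessian is $\mathcal J_\sigma^*\mathcal J_\sigma$, where $\mathcal J_\sigma$ is the Jacobian of $\theta\mapsto f_\theta\in L^2$. All derivatives of erf are bounded, so for odd $k$,
$$\mathcal J_\sigma=\sigma\mathcal J^{(1)}+\sigma^3\mathcal J^{(3)}+\dots+\sigma^k\mathcal J^{(k)}+O(\sigma^{k+2}),$$
where $\mathcal J^{(l)}$ takes values in $P_l$. Let $K_k=\bigcap_{l\le k}\ker\mathcal J^{(l)}$. All odd Taylor coefficients of erf are non-zero, so $K_k$ has codimension $r_k$. This is immediate for $k=1$ and is Theorem 1 for $k\ge3$.

For unit vectors $\xi\in K_{k-2}$ we have $\|\mathcal J_\sigma\xi\|\le C\sigma^k$. For unit vectors $\xi\in K_k^\perp$ and small $\sigma$ we have $\|\mathcal J_\sigma\xi\|\ge c\sigma^k$, by equivalence of norms on polynomials of degree at most $k$. The Courant–Fischer theorem now gives the claim. ∎

The slowest relaxation rate near the teacher therefore changes order at explicit widths. With $d=30$, it has order $\sigma^6$ for $m\le30$ and order $\sigma^{10}$ for $31\le m\le4990$. Counting weights and coefficients alone would place the first change at $m=161$.

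## 6 Conclusion and Future Work

For at least six inputs, Formula (1) gives the generic effective number of parameters for every non-monomial polynomial activation of degree at least three. For two monomials, the classification is complete for all $d\ge2$.

For three or more monomials, we have not classified the exceptions with $d=2$, or those among the finitely many degree sets with $3\le d\le5$ and $n\le22$. Hidden biases and several outputs are natural next cases.

## Appendix A: Splitting a Neuron between Degrees

### A.1 Conventions and two basic lemmas

Points are *general* if their coordinates are algebraically independent over the field generated by all earlier choices. General points of a hyperplane are defined in the same way, using coordinates on it. Ranks are maximal at general points. Vanishing at a general point of a linear space $H$ lowers $\dim W$ by one, provided $W|_H\ne0$.

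Write $j_wF=(F(w),\nabla F(w))$, and let $E$ be the Euler operator, which multiplies $P_k$ by $k$. For $w\neq0$ and $k\ge1$,
$$j_wP_k=\Pi_k:=\{(\alpha,\xi):w\cdot\xi=k\alpha\},$$
a hyperplane of $\mathbb C^{d+1}$. Consequently,
$$\text{for }G\in P_l\text{ with }l\ne k,\qquad j_wG\in\Pi_k\iff G(w)=0.\tag{3}$$

We often use the following limit principle. Let $K_t$ and $K$ be subspaces of a fixed finite-dimensional space. If every limit of vectors $F_t\in K_t$ along a sequence $t\to0$ lies in $K$, then $\dim K_t\le\dim K$ for small $t$. This follows by taking limits of orthonormal frames. We take $t$ rational and non-zero, so that scaling by $t$ preserves generality.

Throughout this appendix, $V=\bigoplus_{k<n}V_k$ with $V_k\subset P_k$, and $U\subset P_n$. If $G\in V$, $\Phi\in U$ and $G+\Phi$ is double at $q$, then
$$((E-n)G)(q)=0.\tag{4}$$
The operator $E-n$ is an automorphism of every graded subspace of $V$.

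**Lemma 1.** $\kappa(V\oplus U,y)\le\kappa(U,y)+(\dim V-y)_+$.

*Proof.* Take a set $Q$ of $y$ general points. By (4), the map $G+\Phi\mapsto(E-n)G$ sends $(V\oplus U)(2Q)$ to $V(Q)$. Its kernel is $U(2Q)$. ∎

For a subspace $J\subset\mathbb C^{d+1}$, define
$$V[w,J]=\bigoplus_k\{G\in V_k:\ j_wG\in J+j_wV_{<k}\}.$$
By telescoping, its codimension in $V$ is $\dim(J+j_wV)-\dim J$.

**Lemma 2.** *Let $\Lambda$ be a linear map on $V\oplus U$, and let $J=j_w(U\cap\ker\Lambda)$. Suppose that $G_t+\Phi_t\in\ker\Lambda$ is double at $tw$, and that $G_t\to G$ as $t\to0$. Then $G\in V[w,J]$.*

*Proof.* Fix a complement of $U\cap\ker\Lambda$ in $U$. The component $\Phi'_t$ of $\Phi_t$ in this complement is bounded, since $\Lambda\Phi_t'=-\Lambda G_t$. The condition at $tw$ gives
$$\sum_kt^kj_wG_{t,k}+t^nj_w\Phi'_t\in J.$$
Reduce modulo $J+j_wV_{<k}$, divide by $t^k$, and let $t\to0$. ∎

Take $U=0$, take $n$ large, and let $\Lambda$ be the jets at $m-1$ points. We obtain, for every graded space $W$,
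$$\kappa(W,m)\le\kappa(W[w,0],m-1).\tag{5}$$

In the next two lemmas, $(d,n)$ is ordinary and $U=P_n(Y)$, where $Y$ consists of $s<D_n$ general points. The space $V$ may depend on $Y$. We put $e=dy-\dim U$ and assume $1\le e\le d-1$. The goal is
$$\kappa(V\oplus U,y)\le(\dim V-y-e)_+.\tag{$*$}$$
Compared with Lemma 1, we must pass $e$ surplus conditions from $U$ to $V$. These conditions depend on the same points as the conditions (4). Each lemma finds a way to move some of the points while keeping the surplus conditions fixed.

### A.2 Moving points along rays

**Lemma 3.** *If $j_wV=\mathbb C^{d+1}$ for general $w$, and $\dim V_k<y$ for all $k$, then $(*)$ holds.*

*Proof.* Take general $w$ and $Q$ with $|Q|=y-1$. By AH, $U(2Q+2w)=0$, and $J=j_w(U(2Q))$ has dimension $d-e$. So $V'=V[w,J]$ has dimension $\dim V-e-1$.

Let $Q'$ be obtained by multiplying each point of $Q$ by its own non-zero scalar. This does not change $U(2Q)$. The space $(V\oplus U)(2Q'+2(tw))$ projects injectively to $V$. Lemma 2 and (4) therefore give
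$$\kappa(V\oplus U,y)\le\dim V'(Q').$$

For $q\in Q$, let $C_q\subset V'^*$ be the set of evaluations at non-zero multiples of $q$. Together these sets span $V'^*$. Indeed, a polynomial killed by all of them has each homogeneous component in $V_k(Q)=0$.

The construction is symmetric in the general points of $Q$. Hence the rank of $\bigcup_{q\in I}C_q$ is a function $f(|I|)$ of $|I|$ alone. It is concave by submodularity, with $f(0)=0$ and $f(y-1)=\dim V'$.

Rado's theorem, in the form of Perfect (1969), says that the largest rank obtainable by choosing one vector from each $C_q$ is
$$\min_{I\subset Q}\Big(\operatorname{rank}\bigcup_{q\in I}C_q+|Q\setminus I|\Big).$$
By concavity, this equals $\min(y-1,\dim V')$. The corresponding choice of $Q'$ proves $(*)$. ∎

### A.3 Confining the surplus to a hyperplane

Let $d\ge3$, and let $H=\{\ell=0\}$ be a general linear hyperplane. Write $\bar P_k=P_k|_H$ and $\bar D_k=\dim\bar P_k=D_k-D_{k-1}$. Define integers $u,v,z$ by
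$$\bar D_n+e=(d-1)u+v,\qquad0\le v\le d-2,\qquad z=y-u-v .$$
Then $u\ge1$, and
$$s+dz+(d-1)v+u=D_{n-1}.\tag{6}$$

**Lemma 4.** *Suppose that $(d-1,n)$ is ordinary and that, for some $1\le a<n$:*

1. *$j_wV_a=\Pi_a$ for general $w$, and either $V\ne V_a$ or $e\le d-2$;*
2. *$\dim V_a|_H\ge u+v+d-2$;*
3. *$z\ge0$ and, for general sets $Z,B$ of sizes $z,v$, the conditions $Y+2Z+2B$ are independent on $P_{n-1}$, while $P_{n-2}(Y+2Z)=0$.*

*Then $(*)$ holds.*

*Proof.* Choose general sets $A,B\subset H$ of sizes $u,v$, and a general set $Z\subset\mathbb C^d$ of size $z$. Fix $w\in A$ and put $A'=A\setminus\{w\}$. Since $H$ is general and $v<d$, the set $B$ is general in $\mathbb C^d$. The same holds for the single point $w$. By AH on $H$,
$$\bar P_n(B+2A)=0,\qquad\dim\bar P_n(B+2A')=d-1-e.\tag{7}$$

*Step 1: the residual system.* Consider the forms $\Psi\in P_{n-1}(Y+2Z)$ whose restriction to $H$ is double on $B$. By condition 3 and (6), they form a space of dimension $u$. This space restricts injectively to $H$, because $P_{n-2}(Y+2Z)=0$. So its only element vanishing on $A$ is zero.

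*Step 2: moving $B$ towards $H$.* Use coordinates $(h,\ell)$ with $h\in H$. Impose double points at $A$, at $Z$, and at $(q,t^2)$ for $q\in B$. Write a solution as
$$F_t=G_t+\phi_t(h)+t^{-3}\ell\,\Psi_t,\qquad(G_t,\phi_t,\Psi_t)\in V\oplus\bar P_n\oplus P_{n-1},$$
and let $(G,\phi,\Psi)$ be a limit of such triples.

Multiplying the conditions at $Y$ and $Z$ by $t^3$ gives $\Psi\in P_{n-1}(Y+2Z)$. The equation $t^3\partial_\ell F_t=0$ on $A$ gives $\Psi|_A=0$. The equations $tF_t=0$ and $t\nabla_hF_t=0$ at $(q,t^2)$ show that $\Psi|_H$ is double on $B$. Thus $\Psi=0$ by Step 1.

Next, $G|_H+\phi$ is double on $A$. It also vanishes on $B$, because at $(q,t^2)$,
$$0=F_t-\ell\,\partial_\ell F_t=G_t+\phi_t-t^2\partial_\ell G_t-t\,\partial_\ell\Psi_t .$$
By (7), $G$ determines $\phi$. By (4), $(E-n)G$ vanishes on $A\cup B\cup Z$.

Let $K(w)$ be the space of all $G\in V$ such that $(E-n)G$ vanishes on $A'\cup B$ and, for some $\phi\in\bar P_n$, the polynomial $G|_H+\phi$ is double on $A$ and vanishes on $B$. This space does not depend on $Z$. Therefore
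$$\kappa(V\oplus U,y)\le(\dim K(w)-z)_+ .$$
The same bound holds with $w$ replaced by $tw$.

*Step 3: moving $w$ towards the origin.* Let $\bar j_w$ denote jets on $H$, which lie in $\mathbb C^d$. By (7), $J=\bar j_w(\bar P_n(B+2A'))$ has dimension $d-1-e$.

By condition 1, $\bar j_wV_a$ is a hyperplane of $\mathbb C^d$. Also, either $V$ has a non-zero component of another degree, or $\bar P_n(B+2A')\ne0$. In both cases, (3) gives $J+\bar j_wV=\mathbb C^d$. Hence the preimage $V'\subset V$ of $(V|_H)[w,J]$ is graded and has codimension $e+1$.

Apply Lemma 2 on $H$, with $\Lambda$ given by the jets on $A'$ and the values on $B$. For small $t$, it yields
$$\dim K(tw)\le\dim V'(A'\cup B).$$
The space $V'$ contains $\{G\in V_a:\bar j_wG=0\}$, which does not depend on $A'\cup B$. By condition 2, the restriction of this subspace to $H$ has dimension at least $u+v-1$. So $A'\cup B$ imposes $u+v-1$ independent conditions on it, and therefore on $V'$.

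Thus $\dim K(tw)\le\dim V-e-u-v$, and Step 2 gives $(*)$. ∎

## Appendix B: Proof of Theorem 1

If $md\le T$, Lemma 1 and AH give $N_{\rm eff}\ge md+\min(m,L)$, as required. Assume from now on that $md>T$. We must prove
$$\kappa(P_S,m)\le(T+L-m(d+1))_+ .\tag{8}$$

### B.1 Filling the degrees from below

Start with $W=P_S$ and $y=m$. Write $W=V\oplus U$, where $U=W_n$. While $V\neq0$, a *step* replaces $(W,y)$ by $(W[w,0],y-1)$, for a new general point $w$.

The *level* of the step is the lowest $k$ with $W_k\ne0$. Let $k'$ be the next element of $S$. The step is *regular* if $k\ge1$ and $j_wW_k=\Pi_k$.

The following properties hold initially:
$$W_k\cdot P_{k'-k}\subset W_{k'},\qquad W_l=P_l\quad(l\in S,\ l>k').\tag{9}$$
They imply $j_wW_{k'}=\Pi_{k'}$, and so $j_w(W_k\oplus W_{k'})=\mathbb C^{d+1}$ by (3). A step therefore has these effects:

- $\dim W$ drops by $d+1$, and only the degrees $k$ and $k'$ change.
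- $W_k$ becomes $W_k(2w)$.
- $W_{k'}$ becomes a space between $W_{k'}(2w)$ and $W_{k'}(w)$. It is the former if $k=0$, and the latter if the step is regular.

It follows that (9) persists. In particular, $\dim V_k\le\dim V_a$ for all $k$. Moreover, for $k\le a$ and as long as $W_k\neq0$, there are disjoint sets $X_1,X_2,X_3$ of used points with
$$P_k(X_1+2X_2+2X_3)\subset W_k\subset P_k(X_1+2X_2+X_3).\tag{10}$$
Here $X_3$ consists of the points used in irregular steps at the preceding level, if that level is positive. Otherwise it is empty.

Let $p=|X_3|$ in degree $a$. We claim that, for $a\ge3$,
$$p\le d+a-4\quad(d\ge6),\qquad p\le a+10\quad(3\le d\le5).\tag{11}$$

Level $1$ occurs only if $0\notin S$, and then it has one step, which is regular. Level $2$ starts from $P_2$, $P_2(w)$ or $P_2(2w)$. It has at most $d-1$ irregular steps: in the first case there are at most $d$ steps and the first is regular, and in the other cases there are at most $d-1$ steps.

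At an ordinary level $k$, put $M=D_k-|X_1|-d|X_2|-|X_3|$. By AH, $M\ge1$ while $W_k\neq0$, and the step is regular if $M\ge d+(d-1)|X_3|$. Each step lowers $M$ by $d$, so at most $|X_3|+1$ steps are irregular. Finally, if $d\le5$, then each level $k\le4$ has at most $15$ steps, by AH. This proves (11).

### B.2 The final state

Put $e=dy-\dim U$, which is positive initially. Perform as many steps as possible, subject to two rules: $e$ stays non-negative, and all steps of level $a$ are regular.

Let $Y$ be the set of the $s$ points used at level $a$. Then $U=P_n(Y)\ne0$, $y\ge1$ and $\dim V_a\le D_a-ds$. The quantity $\dim V-y-e$ has remained equal to $T+L-m(d+1)$. By (5), it suffices to prove $(*)$ in this final state.

If $e=0$ or $\dim V\le y$, Lemma 1 proves $(*)$. If $V\ne V_a$, the next step would lower $e$ by $d$, so $e\le d-1$. Lemma 3 then applies when $\dim V_a<y$. There remain the *critical* states, in which
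$$e\ge1,\qquad\dim V>y,\qquad\dim V_a\ge y .$$

In a critical state, condition 1 of Lemma 4 holds if $V\ne V_a$, by (9). If $V=V_a$, it holds as soon as $j_wV_a=\Pi_a$, since a further regular step would lower $e$ by $d-1$.

Given condition 1, one further step followed by Lemma 1 proves $(*)$ whenever that step leaves $\dim V\ge y-1$. So we may then also assume
$$\dim V\le y+d-1,\qquad\text{and}\qquad\dim V\le y+d-2\ \text{ if }V=V_a.\tag{12}$$

Define
$$\tau=\frac{\bar D_n}{d-1}=\frac{d(d+1)\cdots(d+n-2)}{n!},\qquad\gamma=\frac{n-1}{d+1}\,\tau,\qquad\omega=\tau+2d-4 .$$
A critical state satisfies $dy+s=D_n+e$ and $y+ds\le D_a$. Hence
$$D_n<dD_a,\qquad y>\frac{dD_n-D_{n-1}}{d^2-1}=\tau+\gamma.\tag{13}$$
When $e\le d-1$, we also have
$$u+v=\tau+\frac{e+(d-2)v}{d-1}<\tau+d-1.\tag{14}$$
By integrality, **condition 2 follows from $\dim V_a|_H\ge\omega$.**

Next, suppose that $d\ge6$ and $n\ge5$, or that $d\ge3$ and $n\ge7$. Then
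$$\tau\ge d,\qquad\gamma\ge2d-4,\qquad\bar D_{n-1}-\tau=\frac{(n-1)(d-2)}{n+d-2}\,\tau\ge1+(d-1)(d-2).\tag{15}$$
Indeed, all three quantities increase with $n$. For $n=5$ and $d\ge6$, the last two are $d(d+2)(d+3)/30$ and $(d-2)d(d+1)(d+2)/30$. For $n=7$ and $d=3,4,5$, the triples are $(4,6,3)$, $(12,14.4,16)$ and $(30,30,54)$.

From (13)–(15) and $\lfloor\tau\rfloor\le u\le\tau+1$, we obtain
$$y>\omega,\qquad z\ge0,\qquad v\le u,\qquad u+(d-1)v\le\bar D_{n-1}.$$
By (6), $s+d(z+v)\le D_{n-1}$ and $s+dz\ge D_{n-2}$. The pairs $(d,n-1)$, $(d,n-2)$ and $(d-1,n)$ are ordinary. So **condition 3 holds in this range**, by AH.

### B.3 The main range

Assume that $d\ge6$ and $a\ge4$, or that $3\le d\le5$ and $n\ge23$. In the latter case, (13) forces $a\ge7$. We show that conditions 1 and 2 follow from
$$\text{(A) }\ \bar D_a\ge\omega,\qquad\text{(B) }\ y\ge d+(d-1)p,\qquad\text{(C) }\ \bar D_a+y\ge2\omega+(d-1)p .$$

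In degree $a$, the larger space in (10) has dimension $M\ge y$, and the smaller has dimension $M-(d-1)p$. So (B) and AH give condition 1.

Applying AH in degree $a-1$ to the multiples of $\ell$ in these two spaces gives
$$\dim V_a|_H\ge\min\{M-(d-1)p,\ \bar D_a\},\qquad\dim V_a|_H\ge y-(M-\bar D_a)_+ .$$
If $M-(d-1)p\ge\omega$, the first bound is at least $\omega$, by (A). Otherwise the second is, by (C) and $y>\omega$. This gives condition 2.

**Proof of (A).** First let $a\ge5$ if $d\ge6$, let $a\ge6$ if $d=5$, and let $a\ge7$ if $d=4$. Then $\bar D_a/(d-1)\ge3(2d-4)$. With $\rho=\bar D_n/\bar D_a$, we have
$$\bar D_a-\tau=\frac{\bar D_a}{d-1}(d-1-\rho).$$
It thus suffices to show that $\rho\le d-\frac43$.

Put $\delta=n-a$ and $c=a+d-1$. By (13), $\rho<dc/(c+\delta)$, which suffices if $c\le\delta(3d-4)/4$. Suppose that $c>\delta(3d-4)/4$.

For $d=4,5$, the bound $\rho\le(1+\frac{\delta}{a+1})^{d-2}$ gives $\rho<(13/8)^2$ and $\rho<(117/77)^3$ respectively. Both are below $d-\frac43$.

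For $d\ge6$ and $\delta=1$, we have $\rho\le(d+4)/6$, which suffices. For $d\ge6$ and $\delta\ge2$,
$$\rho=\prod_{i=a+1}^n\frac{i+d-2}{i}<\Big(1-\frac\mu\delta\Big)^{-\delta},\qquad\mu=\frac{4(d-2)}{3d-4}<\frac43 ,$$
and the right side decreases with $\delta$.

- If $\delta\ge3$, then $\rho<\big(\frac{9d-12}{5d-4}\big)^3$. This is below $4.5$ for $d=6,7$, and below $6$ for all $d$.
- If $\delta=2$, then $\rho<9$, which suffices for $d\ge11$. For $d\le10$, use $\rho\le(d+4)(d+5)/42$.

Now let $d\ge6$ and $a=4$. By (13), either $n=5$, or $n=6$ and $d\le19$. The respective values of $\bar D_4-\tau$ are
$$\frac{(d-2)d(d+1)(d+2)}{30}\qquad\text{and}\qquad\frac{(d-2)d(d+1)(d+2)(21-d)}{720}.$$
Both are at least $2d-4$.

Finally, for $d=3$, (A) says that $2a\ge n+3$. If this fails and $n\ge23$, then $3D_a\le3(n+4)(n+6)/8\le D_n$, contradicting (13).

**Proof of (B) and (C).** Given (A), both follow from
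$$\gamma\ge2d-4+(d-1)p.\tag{16}$$

If $d\le5$, then $p\le n+9$. For $d=3$, (16) follows from $(n^2-1)/8\ge2n+20$, which holds for $n\ge23$. For $d=4,5$, it follows from $\gamma\ge16(n-1)$.

If $d\ge6$, then $p\le d+n-5$. There are three cases.

- **$n\ge7$.** At $n=7$ we have $\gamma=d(d+2)(d+3)(d+4)(d+5)/840\ge d(d+3)$, which gives (16). Passing from $n$ to $n+1$ multiplies $\gamma$ by more than $1+\frac1{n+1}$. It multiplies $2d-4+(d-1)(d+n-5)$ by at most that factor.
- **$n=6$.** Here $\tau\ge d(d+1)$ gives (B). For $d\ge9$, the bound $\gamma\ge d(d+2)$ gives (16). For $d=6,7,8$, the quantity $\bar D_4-\tau+\gamma$ is at least $58,97,151$, while (C) needs only $51,68,87$.
- **$n=5$.** Here $y>d(d+2)(d+3)(d+5)/120\ge d^2$ gives (B). The bounds $\bar D_4-\tau\ge d(d+1)$ and $y>\omega$ give (C).

Lemma 4 now proves $(*)$ throughout the main range.

### B.4 Low degrees

It remains to treat $d\ge6$ and $a\le3$. By (13), a critical state requires $(a,n)=(2,3)$, or $(3,4)$, or $(3,5)$ with $d\le11$.

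**Sets containing $2,\dots,n$.** Here we prove (8) directly. Let $K$ be the space of forms of degree $n$ in $d+1$ variables that are double at $m$ general points. By AH, $K$ has the expected dimension, and its jet map at a further general point $o$ has maximal rank.

Dehomogenize with origin $o$, using a general linear form $\lambda$. Removing the constant term, or both the constant and the linear terms, imposes a simple or a double point at $o$. Removing only the linear terms requires the jet to lie on the line spanned by the jet of $\lambda^n$. This is a general line in the jet space. In each case the conditions have maximal rank on $K$, which proves (8).

This settles $(2,3)$, and also $(3,4)$ when $2\in S$.

If $a=3$ and $2\notin S$, at most one step is needed to empty the degrees below $3$. So either $V\ne V_3=P_3$, or
$$V=P_3(X_1+2X_2),\qquad|X_1|\le1,\qquad\dim V=D_3-ds-\eta,\qquad\eta\in\{0,1,d\}.\tag{17}$$
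Condition 1 holds in both cases, by AH and $y\ge d$.

**The case $(3,4)$ with $2\notin S$.** If $V\neq V_3$, then $y<D_4/d+1\le\frac38D_3+1$, which is incompatible with (12). So (17) holds, and $\dim V=y+c$ with $1\le c,e\le d-2$. Eliminating $s$ gives
$$y=\frac{d(d+2)(d+4)}{24}+\frac{de+\eta+c}{d^2-1}.$$
The last fraction lies strictly between $0$ and $1$. For even $d$ the first term is an integer, so this is impossible. For $d=7$ it would require $7e+\eta+c=6$, which is also impossible.

Thus $d\ge9$. Then $y<D_3/3+1$, so $ds>\frac23D_3-2d\ge d^2$. Since $e\le d-2$, the equality in (14) gives $z>\gamma-d+2\ge d-4$.

As $|X_2|\ge s\ge d$, no non-zero element of $V$ is divisible by $\ell$. Hence $\dim V|_H\ge y+1\ge u+v+d-2$, which is condition 2. Also $v\le u$ and $\dim P_2(2Z)\le6\le s$, which give condition 3. Lemma 4 applies.

**The case $(3,5)$.** Put $\beta=D_3-D_5/d$.

| $d$ | 6 | 7 | 8 | 9 | 10 | 11 |
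|---|---|---|---|---|---|---|
| $\beta$ | 14 | 18 | 21 | 22 | 19.8 | 13 |
| $\bar D_3-\omega$ | 1.8 | 4 | 6 | 7 | 6 | 1.8 |

Suppose first that $V=V_3$, and let $c=D_3-\dim V$. Then $ds\le c<\beta-1+s/d$, so $s\le3$ and $c<\beta$.

If $2\in S$, emptying the degrees below $3$ took at least $d$ steps. This would give $c\ge d(d+1)-\binom{d+2}2\ge\beta$. So $2\notin S$, and (17) holds with $|X_2|\le2$, because $\beta\le3d$. These conditions fail to be independent on quadrics by at most one. Hence $\dim V|_H\ge\bar D_3-1\ge\omega$, and Lemma 4 applies.

Suppose now that $V\ne V_3$. Then $s=0$, and $1\le e\le d-1$ forces $d\nmid D_5$. So $d=10$ and $y=201$. By (12), $\dim V\le210<D_3$. Therefore $2\in S$, and $\dim V_2\le\dim V-y\le9$.

Let $i$ be the number of steps made. Since $\kappa(P_2,6)=10$, we have $i\ge7$. On the other hand, $L-11i=\dim V\ge202$, where $L\le286$, and $L\le276$ if $1\notin S$. Thus $i=7$ and $1\in S$.

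The first step then imposed at most one condition on $P_2$, so $\dim V_2\ge9$. This gives $\dim V_3\le209-9<y$, and the state is not critical. Theorem 1 is proved. ∎

## Appendix C: Proof of Theorem 2

By Theorem 1, we may assume $d\le5$. The reduction to critical states in Appendix B only requires $(d,n)$ to be ordinary. Now $V=V_a=P_a(2Y)$.

If $d=2$ and $\dim V\ge2$, the next step is regular, by Hermite interpolation. A critical state would then have $1\le e\le d-2=0$, so none exists. Assume from now on that $3\le d\le5$.

### C.1 Degree at least five

In a critical state, (13) gives $a\ge3$ and $\dim V>d$. In each AH exception, the last double point is imposed on a space of dimension at most $d$. So condition 1 holds, and by (12) we may assume
$$dy+s=D_n+e,\qquad y+ds=D_a-c,\qquad1\le c,e\le d-2.\tag{18}$$

Let $a\ge6$. Condition 3 holds by Section B.2, and $\dim V|_H=\min(\dim V,\bar D_a)$ by AH, with $\dim V>\omega$.

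For $d=4,5$, condition 2 follows from (A). This was proved above except for $(d,a)=(4,6)$. In that case $n\le10$, so $\bar D_6-\tau\ge6$, and (A) holds too.

For $d=3$, we have $e=1$, and condition 2 reduces to $\lceil n/2\rceil+2\le a+1$. By (13), this can fail only for $(a,n)=(6,11)$ or $(7,13)$.

There remain these two pairs and those with $a=3,4,5$. For these three values of $a$, (13) bounds $n$ by $6,7,9$ when $d=3$, by $5,7,9$ when $d=4$, and by $5,7,8$ when $d=5$. System (18) requires
$$D_a-dD_n\equiv de+c\pmod{d^2-1}.$$
Exactly seven of the remaining cases pass this test. In the table, $\dim V|_H=\dim P_a(2Y)-\dim P_{a-1}(2Y)$ is computed from Section 2.

| $d$ | $(a,n)$ | $s$ | $y$ | $e$ | $(u,v,z)$ | $\dim V\vert_H$ | $u+v+d-2$ |
|---|---|---|---|---|---|---|---|
| 4 | (3,5) | 1 | 14 | 1 | (7,1,6) | 10 | 10 |
| 4 | (4,5) | 5 | 13 | 1 | (7,1,5) | 15 | 10 |
| 4 | (4,7) | 1 | 30 | 1 | (12,1,17) | 15 | 15 |
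| 4 | (5,6) | 9 | 19 | 1 | (9,2,8) | 19 | 13 |
| 5 | (4,5) | 9 | 24 | 3 | (14,3,7) | 25 | 20 |
| 5 | (5,6) | 17 | 39 | 2 | (21,2,16) | 41 | 26 |
| 5 | (5,7) | 12 | 64 | 2 | (30,2,32) | 56 | 35 |

The last two columns give condition 2. In every row, $v\le u$ and $s+dz\ge D_{n-2}$, and $(d,n-1,z+v)$ is not an AH exception. The triple $(d,n-2,z)$ is exceptional only in the fifth row, where $Y$ removes the one remaining cubic. So condition 3 holds, and Lemma 4 applies.

### C.2 Degrees three and four

**The case $a\le1$.** By Lemma 1,
$$\kappa(P_n,m)\le\kappa(P_S,m)\le\kappa(P_n,m)+(D_a-m)_+ .$$
Since $D_n\ge dD_a$, this gives (1) outside the AH exceptions. At those exceptions $m\ge D_a$, so $\kappa(P_S,m)=1$.

**The case $(2,3)$.** The space $P_S$ consists of the cubics on $\mathbb P^d$ that are double at one fixed point. AH in $d+1$ variables with $m+1$ points gives (1), except that $\kappa(P_S,m)=1$ for $(d,m)=(4,6)$.

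**The case $(2,4)$.** Lemma 1 gives independent conditions for $m\le D_2-2$, and $\kappa(P_S,m)=0$ for $m\ge D_2$. For $m=D_2-1$ it gives $\kappa(P_S,m)\le2$, and Section 3.2 shows that equality holds.

**The case $(3,4)$.** Perform $s$ regular steps and apply Lemma 1 to the remaining $y$ points, with

- $(s,y)=(2,4)$ and $(3,4)$ for $d=3$;
- $(s,y)=(3,8)$ for $d=4$;
- $(s,y)=(4,13)$ and $(5,13)$ for $d=5$.

This proves (8) for the floor and the ceiling of $(T+L)/(d+1)$. Independence passes to smaller widths, and $\kappa=0$ passes to larger ones. ∎
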